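# Distribution-free and asymptotically minimax detection of a structural break at an unknown date in stochastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a break in the location or scale function of a nonparametric time series regression. Roy, Podder and Deb (2024) derived a Gumbel null law for the largest kernel contrast between two fixed halves of the sample. Using local ranks, we obtain the same limit for a statistic that is also maximized over the break date, together with a polynomial error bound. When the covariate is exogenous, its law and the law of the noise are arbitrary. Markov models with feedback are covered without stationarity or mixing. Hölder continuity of any order above $1/2$ replaces four derivatives, and no undersmoothing is needed. For regular noise and designs, we also find the exact constant in the minimax sup-norm detection boundary, both for regression and for autoregression. One multiscale rank test attains it without knowing the date, the smoothness or the noise density.

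## 1. Introduction

A regression fitted to a long time series is useful only while the underlying relation stays fixed. Parametric stability tests can confuse a misspecified model with a changing one. It is therefore natural to test stability while leaving the regression functions unspecified.

Several methods do this under weak dependence. Vogt (2015) used an $L^2$ contrast of kernel estimates. Mohr and Neumeyer (2020, 2021) tested for a change in the conditional mean or variance at an unknown date through marked empirical processes of residuals. Mohr and Selk (2020) estimated that date. Yang, Li and Zhang (2020) maximized a kernel CUSUM over dates, at a fixed number of covariate values, and bounded its order under the null hypothesis.

Our starting point is the work of Roy, Podder and Deb (2024) on the model $Y_t=\mu(X_t)+\sigma(X_t)\epsilon_t$. Their Theorems 3 and 4 give the limit $e^{-2e^{-z}}$ for the largest difference, over a grid, between kernel estimates from the two halves of the sample. Related one-sample limits are due to Zhao and Wu (2008) and Liu and Wu (2010). Roy et al. assume a stationary exogenous covariate, a rate of decay for its dependence, moments of the noise, and four derivatives of $\mu$, $\sigma$ and the design density. The bandwidth for their mean test must lie roughly between $n^{-1/3}$ and $n^{-1/9}$. They give no rate of convergence or detection boundary.

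We replace their estimates by kernel averages of randomized local ranks. This yields three improvements.

1. The statistic can be maximized over all splits, and its null law is explicit up to a polynomially small error (Theorem 2).
2. With an exogenous covariate, all dependence and moment conditions disappear from the null theory. The same calibration applies to Markov models such as $X_t=Y_{t-1}$ (Theorem 1).
3. A multiscale version attains the exact minimax boundary for location and scale breaks together (Theorems 4 and 5).

Several ingredients come from earlier work. Kim, Neykov, Balakrishnan and Wasserman (2022) justified permutation within bins for independent data by Hellinger bounds, and combined fine bins with coarser ones. Our argument for exogenous covariates follows theirs, with a smoothing step added. Kang, Mao and Ma (2026) give a recent multiscale test based on stratification. Randomized rank scores are due to Bell and Doksum (1965). Reordering transitions while fixing last exits goes back to van Aardenne-Ehrenfest and de Bruijn (1951), and underlies exact tests for finite Markov chains (Besag and Mondal, 2013).

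Exact sup-norm testing constants originate with Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). We use their extremal problem and lower-bound scheme, and the scale penalty of the latter paper. For a simple null hypothesis in regression, Rohde (2008) gave a lower bound involving Fisher information and an efficiency bound for signed ranks. Brutsche and Rohde (2022) and Brutsche and Riepl (2026) attained exact constants in diffusion problems with a known Hölder exponent at most one. In our problem both regimes, the date and the noise density are unknown. We know of no earlier exact boundary for it.

Section 2 sets out the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary materials.

## 2. Mathematical framework

**Notations.** We write $d_{TV}$ for total variation distance and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $d_{TV}\le d_H$, and $d_H^2$ is subadditive over products. The class $\mathcal H(\beta,L)$ consists of functions whose derivative of order $\underline\beta=\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-\underline\beta$ and constant $L$. Put $[y]=\min\{1,\max(0,y)\}$. Constants $C$ may change from line to line, and $n\ge16$.

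We observe real-valued pairs $(X_t,Y_t)$, $1\le t\le n$, satisfying

$$
Y_t=\begin{cases}\mu_1(X_t)+\sigma_1(X_t)\epsilon_t,&t\le\tau,\\ \mu_2(X_t)+\sigma_2(X_t)\epsilon_t,&t>\tau,\end{cases}\tag{1}
$$

where the $\epsilon_t$ are iid, $\sigma_1,\sigma_2>0$, and $\tau$ is unknown. The null hypothesis is

$$H_0:\ (\mu_1,\sigma_1)=(\mu_2,\sigma_2).$$

For centered noise of unit variance, $\mu_r$ and $\sigma_r^2$ are the conditional mean and variance. We look for a break on a compact interval, taken to be $\mathcal X=[0,1]$. The covariate may leave this interval.

**Assumption 1.** For some $\gamma\in(1/2,1]$, the functions $\mu_1$ and $\log\sigma_1$ belong to $\mathcal H(\gamma,A)$ on $\mathcal X$ and are bounded there by $A$ in absolute value.

**Assumption 2.** One of the following holds.

**(E)** The process $\{\epsilon_t\}$ is independent of $\{X_t\}$.

**(M)** Under $H_0$, the law of $(Y_t,X_{t+1})$ given $(X_1,Y_1,\dots,Y_{t-1},X_t)$ is $Q(X_t,\cdot)$, where the kernel $Q$ does not depend on $t$ and

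$$d_H\{Q(x,\cdot),Q(x',\cdot)\}\le A|x-x'|^\gamma,\qquad x,x'\in\mathcal X.$$

These are the only assumptions of the null theory. Case (E) contains the setting of Roy et al. It also allows trends, unit roots and arbitrary long memory in the covariate, and noise that is discrete or has no moments. Case (M) includes predictive regressions with $X_{t+1}=a X_t+\eta_{t+1}$, for any $a$, when the pairs $(\epsilon_t,\eta_{t+1})$ are iid nondegenerate normal.

The power results need two more assumptions.

**Assumption 3.** The noise has a fixed distribution $G$ with a positive, locally absolutely continuous density $g$. The score $\dot\ell(z)=(-g'(z)/g(z),\,-1-zg'(z)/g(z))^\top$ is square integrable under $G$.

Let $\mathcal I=E\dot\ell\dot\ell^\top$ be the Fisher information. It is positive definite, since a linear relation between the scores would make $(v_1+v_2z)g(z)$ constant. On $\mathbb R^2$ we always use the norm $\|v\|=(v^\top\mathcal Iv)^{1/2}$, including in the definition of $\mathcal H(\beta,L)$.

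Let $G_v$ be the law of $v_1+e^{v_2}\epsilon_1$, with density $g_v$. A location-scale family satisfying Assumption 3 is differentiable in quadratic mean. We use the standard consequences

$$
d_H(G_v,G)\le C\|v\|,\qquad \int|g_v-g-v^\top\dot\ell\,g|=o(\|v\|)\quad(v\to0).\tag{2}
$$

In particular, every autoregression $X_{t+1}=Y_t$ satisfying Assumptions 1 and 3 satisfies (M), after enlarging $A$.

In the power results, the regression functions and the covariate law may depend on $n$. The constants and limits in the assumptions do not. Put

$$J=\lceil n/(\log n)^2\rceil,\qquad x_j=j/J,\qquad\mathcal C_j=(x_{j-1},x_j],$$

with $0$ added to $\mathcal C_1$. Let $M_j^{(1)}$ and $M_j^{(2)}$ count the visits to the cell $\mathcal C_j$ at times $t\le\tau$ and $t>\tau$.

**Assumption 4.** We have $\tau/n\to\lambda\in(0,1)$. For positive continuous functions $f_1,f_2$ on $\mathcal X$,

$$
\max_j\left\{\Big|\frac JnM_j^{(1)}-\lambda f_1(x_j)\Big|+\Big|\frac JnM_j^{(2)}-(1-\lambda)f_2(x_j)\Big|\right\}\xrightarrow{P}0.\tag{3}
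$$

Moreover, either (E) or the following condition holds.

**(AR)** We have $X_{t+1}=Y_t$, with $X_1$ independent of the noise. For some $k_0>0$ and $a_0\in(0,1)$, $E|X_1|^{k_0}\le A$ and, for all $x\in\mathbb R$ and $r=1,2$,

$$
\sigma_r(x)\ge1/A,\qquad|\mu_r(x)|+\sigma_r(x)\le A(1+|x|),\qquad E|\mu_r(x)+\sigma_r(x)\epsilon_1|^{k_0}\le a_0|x|^{k_0}+A.
$$

Condition (3) is a local law of large numbers with no rate. Section S1 verifies it in the setting of Roy et al. and for autoregressions. Condition (AR) covers contractive linear, threshold and ARCH models.

## 3. Theory

### 3.1. Null distribution of the local ranks

All auxiliary random variables below are mutually independent and independent of the data. Draw standard normal $\zeta_t$ and set

$$V_t=\arctan(Y_t)+\zeta_t/\log n.$$

This smoothing step is what permits an arbitrary noise law under (E).

Let $M_j$ be the total number of visits to $\mathcal C_j$. Discard the last visit, and list the other $N_j=(M_j-1)_+$ visits in time order. Let $R_{j,i}$ be the rank of $V_t$ at the $i$th listed visit among these $N_j$ values. Draw $N_j$ uniform variables on $(0,1)$, and let $U_{j,i}$ be the $R_{j,i}$th smallest.

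Write $N=(N_j)$ and $U=(U_{j,i})$. Given $N$, let $U^*$ be an array of the same shape with iid uniform entries.

**Theorem 1.** *Under $H_0$ and Assumptions 1 and 2,*

$$
d_{TV}\{\mathcal L(N,U),\mathcal L(N,U^*)\}\le Cr_n,\qquad r_n=n^{1/2-\gamma}(\log n)^3,
$$

*where $C$ depends only on $A$.*

Thus every statistic based on $(N,U)$ can be calibrated with independent uniforms. Under feedback, the counts themselves depend on the responses. Discarding the last visits is what allows us to condition on the counts in that case.

### 3.2. Test for a structural break at an unknown date

For a score function $\phi$ and $s\in[0,1]$, define the CUSUM of cell $j$ by

$$
S_j(s;\phi)=\sum_{i=1}^{N_j}c_{j,i}(s)\phi(U_{j,i}),\qquad c_{j,i}(s)=[sN_j-i+1]-s.
$$

It contrasts the first fraction $s$ of the visits with the rest. The weights satisfy

$$
\sum_ic_{j,i}(s)=0,\qquad\sum_ic_{j,i}(s)^2\le N_js(1-s).\tag{4}
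$$

For location and scale we use $\phi_\mu(u)=\Phi^{-1}(u)$ and $\phi_\sigma(u)=\Phi^{-1}(|2u-1|)$, where $\Phi$ is the standard normal distribution function. With auxiliary standard Brownian bridges $B_{j,i}$, put

$$S_j^+(s;\phi)=S_j(s;\phi)+\sum_iB_{j,i}([sN_j-i+1]).$$

Let $K$ be a bounded kernel vanishing outside $(-1,1)$, and let $b\in(0,1/2]$. Use the grid $\Pi_n=\{(2l-1)b:1\le l\le\lfloor1/(2b)\rfloor\}$. The test statistic is

$$
T(\phi)=\max_{x\in\Pi_n}\ \sup_{0\le s\le1}\frac{\big|\sum_jK((x_j-x)/b)\,S_j^+(s;\phi)\big|}{\big\{\sum_jK^2((x_j-x)/b)\,N_j\big\}^{1/2}},
$$

where the maximum runs over the $m$ grid points with a positive denominator.

Let $\mathcal K(u)=1-2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2u^2}$, $u>0$, be the Kolmogorov distribution function. We reject at level $\alpha\in(0,1)$ when

$$\mathsf p=1-\mathcal K\{T(\phi)\}^m\le\alpha.$$

If $m=0$, set $T(\phi)=0$ and draw $\mathsf p$ uniformly.

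**Theorem 2.** *Under $H_0$ and Assumptions 1 and 2, for $\phi\in\{\phi_\mu,\phi_\sigma\}$ and every such $K$ and $b$,*

$$\sup_{0<\alpha<1}|P(\mathsf p\le\alpha)-\alpha|\le Cr_n$$

*and*

$$
\sup_{z\in\mathbb R}\Big|P\{2T(\phi)^2-\log(m\vee1)\le z\}-e^{-2e^{-z}}\Big|\le C\Big(r_n+E\frac1{m+1}\Big).
$$

*The constant $C$ depends only on $A$.*

The Gumbel limit therefore holds whenever $m\to\infty$ in probability. For Lipschitz functions, and hence under the assumptions of Roy et al., the error in the level is $O(n^{-1/2}\log^3n)$.

To describe power, we measure the break by

$$
\theta_n(x)=\Big(\frac{\mu_2(x)-\mu_1(x)}{\sigma_1(x)},\ \log\frac{\sigma_2(x)}{\sigma_1(x)}\Big)^\top,\qquad x\in\mathcal X.
$$

Call a sequence of models *$(\beta,L)$-admissible* if it satisfies Assumptions 1, 3 and 4, with $\theta_n\in\mathcal H(\beta,L)$ and $\sup_{\mathcal X}\|\theta_n\|\le A$.

**Theorem 3.** *Let $K$ be continuous, nonnegative and not identically zero. Let $Jb\to\infty$ and $b(\log n)^4\to0$. Consider a $(\beta,L)$-admissible sequence with*

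$$\frac{\sup_{\mathcal X}\|\theta_n\|}{b^\beta+\sqrt{\log n/(nb)}}\to\infty.$$

*If $\sigma_1=\sigma_2$, the power of the test based on $\phi_\mu$ tends to one. If $\mu_1=\mu_2$ and $G(0)=1/2$, the same holds for $\phi_\sigma$.*

The choice $b\asymp(\log n/n)^{1/(2\beta+1)}$ gives the rate $(\log n/n)^{\beta/(2\beta+1)}$. The next test needs no bandwidth and no restriction on the type of break.

### 3.3. Multiscale test and the exact detection boundary

Put $D=\lceil\log\log n\rceil$. Let $\varphi_1,\dots,\varphi_D$ be the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\dots,D$, as in Neyman's (1937) smooth test.

At each level $l\ge0$, group the cells from the left into blocks of $2^l$ cells. A *window* $I$ is a union of $D$ consecutive complete blocks of one level, and $|I|$ is its length. For a block $\mathcal B$, put $N(\mathcal B)=\sum_{\mathcal C_j\subset\mathcal B}N_j$. Define

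$$
W(I,s)=\sum_{\mathcal B}\sum_{k=1}^D\frac{\big\{\sum_{\mathcal C_j\subset\mathcal B}S_j(s;\varphi_k)\big\}^2}{s(1-s)N(\mathcal B)},
$$

where $\mathcal B$ runs over those of the $D$ blocks of $I$ with $N(\mathcal B)\ge(\log n)^4$. Set

$$
T_*=\max_I\ \max_{s\in\{1/D,\dots,1-1/D\}}\Big\{\sqrt{W(I,s)}-\sqrt{2\log(1/|I|)}\Big\}.
$$

Let $q_\alpha(N)$ be the conditional $(1-\alpha)$-quantile of $T_*$ when $U$ is replaced by $U^*$. It can be simulated from the counts alone. Reject when $T_*>q_\alpha(N)$, randomizing at equality so that the level under $U^*$ is exactly $\alpha$.

The boundary is expressed through

$$
p(x)=\frac{\lambda f_1(x)}{\lambda f_1(x)+(1-\lambda)f_2(x)},\qquad e(x)=\frac{\lambda(1-\lambda)f_1(x)f_2(x)}{\lambda f_1(x)+(1-\lambda)f_2(x)},
$$

$$
\kappa_\beta=\inf\Big\{\int_{\mathbb R}\psi^2:\ \psi:\mathbb R\to\mathbb R,\ \psi\in\mathcal H(\beta,1),\ \psi(0)\ge1\Big\}.
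$$

Define

$$
\rho_n(x)=\left\{\frac{2L^{1/\beta}\log n}{(2\beta+1)\,\kappa_\beta\,n\,e(x)}\right\}^{\beta/(2\beta+1)},\tag{5}
$$

and fix a nondegenerate compact interval $\mathcal X_0\subset(0,1)$.

**Theorem 4.** *Under $H_0$ and Assumptions 1 and 2, the multiscale test rejects with probability within $Cr_n$ of $\alpha$. For all $\beta,L>0$, its power tends to one along every $(\beta,L)$-admissible sequence such that*

$$\liminf_{n\to\infty}\ \sup_{x\in\mathcal X_0}\frac{\|\theta_n(x)\|}{\rho_n(x)}>1.$$

For the converse we assume that, as $v\to0$,

$$
\int g_v\log(g_v/g)=\tfrac12\|v\|^2+o(\|v\|^2),\qquad\int g_v\log^2(g_v/g)=O(\|v\|^2).\tag{6}
$$

This holds for normal, logistic, Laplace and Student noise, including Cauchy noise.

**Theorem 5.** *Assume (6). Fix a model without a break, with functions $(\mu_0,\sigma_0)$ not depending on $n$, that satisfies Assumptions 1, 3 and 4. Let $\beta>\gamma$, $L>0$, $0<c<1$ and $\|v\|=1$. Consider any tests whose rejection probability under this model is at most $\alpha+o(1)$.*

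*Then their power is at most $\alpha+o(1)$ along some $(\beta,L)$-admissible sequence with $\theta_n$ proportional to $v$ and*

$$\sup_{x\in\mathcal X_0}\|\theta_n(x)\|/\rho_n(x)\ge c.$$

*This sequence has the same $\tau,\gamma,g,f_1,f_2$, and possibly a larger $A$.*

The test does not use $\gamma$, so (5) is the exact boundary for every $\beta>1/2$. Choosing $v$ along a coordinate axis gives pure location or pure scale breaks. The competing tests in Theorem 5 may use $\tau$, $g$, $\beta$ and $L$, so knowing these quantities cannot improve the constant.

## 4. Concluding remarks

Local ranks give a nearly exact null law at an unknown break date, with no first-order loss in the sup-norm detection boundary. The tests are randomized, and we claim nothing new about the Nadaraya–Watson statistics of Roy et al. Our null hypothesis is joint stability, as in their Theorem 3 and their joint test. In particular, the scale test need not keep its level when only the location changes.

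The covariate is univariate, and the power theory concerns one break away from the ends of the sample. The cell width and the block threshold were chosen for the asymptotic theory. We report no simulations, and their choice in moderate samples remains to be studied.

---

# Supplementary materials

## S1. A note on the design condition

Let $\pi_t$ be the conditional density of $X_t$ given $\mathcal F_{t-1}$, for a filtration to which $\{X_t\}$ is adapted.

**Proposition 1.** *Let $\tau/n\to\lambda\in(0,1)$. Condition (3) holds in either of the following cases.*

*(a) The averages of $\pi_t$ over $2\le t\le\tau$ and over $\tau<t\le n$ converge in probability, uniformly on $\mathcal X$, to positive continuous $f_1$ and $f_2$.*

*(b) Assumption 3 and (AR) hold, and $\mu_r$ and $\log\sigma_r$ converge uniformly on $\mathbb R$ as $n\to\infty$. Then $f_r$ is the invariant density of the $r$th limiting regime.*

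**Proof.** (a) Each count minus its compensator is a martingale $Z$ with increments bounded by one. Its predictable variation $\langle Z\rangle$ is at most the compensator. With probability tending to one, all compensators are at most $Cn/J$. Freedman's (1975) inequality states that

$$P(|Z|\ge y,\ \langle Z\rangle\le w)\le2\exp\{-y^2/(2w+2y/3)\}.$$

Take $y=\varepsilon n/J$ and $w=Cn/J$, and sum over the cells. The sum tends to zero because $n/J\sim\log^2n$.

(b) Since $g'$ is integrable, $g$ is bounded and uniformly continuous. Hence the $\pi_t$, $t\ge2$, are uniformly bounded and equicontinuous. By (a), it suffices to show that the regime averages of $\int\varphi\pi_t$ converge in probability to $\int\varphi f_r$ for each bounded $\varphi$.

Let $Q_n$ be the transition kernel of the regime and $Q_\infty$ its limit. The limit inherits the drift inequality in (AR). Its densities are bounded below on $[0,1]$, uniformly over bounded sets of starting points. Harris' theorem (Hairer and Mattingly, 2011) therefore gives an invariant density $f_r$ and a constant $a_1<1$ with

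$$\Big|Q_\infty^l\varphi(y)-\int\varphi f_r\Big|\le Ca_1^l(1+|y|^{k_0}).$$

Invariance shows that $f_r$ is positive and continuous.

Now $\int\varphi\pi_t=Q_n\varphi(X_{t-1})$. For fixed $l$, the differences $Q_n\varphi(X_{t-1})-Q_n^l\varphi(X_{t-l})$ within the regime are bounded, centered, and uncorrelated at lags of at least $l$. Their average thus tends to zero. Also, $Q_n^l\varphi\to Q_\infty^l\varphi$ uniformly by (2), and $\sup_{t,n}E|X_t|^{k_0}<\infty$. Let $n\to\infty$ and then $l\to\infty$. ∎

Lemma 1 of Roy et al. gives (a) whenever their dependence measure satisfies $\Xi_n=o(n^2)$, which their main theorems require. The ergodic theorem in $C[0,1]$ also gives (a) if $\{\pi_t\}$ is a stationary ergodic sequence of continuous functions with $E\sup_{\mathcal X}\pi_t<\infty$ and positive mean.

## S2. Proofs

We first establish five lemmas. For $X_t\in\mathcal C_j$, define the standardized response and the *frozen* version of $V_t$ by

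$$
Z_t=\frac{Y_t-\mu_1(X_t)}{\sigma_1(X_t)},\qquad\widetilde V_t=\arctan\{\mu_1(x_j)+\sigma_1(x_j)Z_t\}+\frac{\zeta_t}{\log n}.
$$

**Lemma 1.** *Under Assumption 1 and conditionally on the data, the laws of $(V_t:X_t\in\mathcal X)$ and $(\widetilde V_t:X_t\in\mathcal X)$ are within $Cr_n$ in total variation.*

**Proof.** Put $y=\mu+\sigma z$. The derivatives of $\arctan y$ in $\mu$ and $\log\sigma$ are $1/(1+y^2)$ and $(y-\mu)/(1+y^2)$. For $|\mu|\le A$, they are bounded uniformly in $z$. The conditional means of $V_t$ and $\widetilde V_t$ thus differ by at most $CJ^{-\gamma}$.

Two normal laws with variance $w^2$ and means $d$ apart satisfy $d_H^2\le d^2/(4w^2)$. Summing over $t$ gives $d_{TV}\le C\sqrt nJ^{-\gamma}\log n\le Cr_n$. ∎

**Lemma 2.** *Suppose that $H_0$ and (M) hold, with $Q(x,\cdot)$ constant on each cell. Given $M=(M_j)$, the vectors $(R_{j,i})_i$ are independent uniform permutations.*

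**Proof.** Extend the process beyond time $n$. Cut the sequence $(Y_t,V_t,X_{t+1})$ at the visits to $\mathcal X$. After an initial piece, this gives one excursion per visit, lasting until the next visit and possibly infinite. The law of an excursion depends only on its starting cell.

By the strong Markov property, we can generate the process from the initial piece and independent stacks of iid excursions, one stack per cell. Each visit uses the next excursion in the stack of its cell.

Fix a nonzero count vector $(m_j)$. We claim that the event $\{M=(m_j)\}$ is invariant under permuting the first $(m_j-1)_+$ excursions in each stack.

On this event, let $j_0$ and $j_1$ be the cells of the first and last visits up to time $n$. Regard each excursion used, except the very last, as an arc from its starting cell to its ending cell. Cell $j$ has $m_j-\mathbb 1\{j=j_1\}$ outgoing arcs and $m_j-\mathbb 1\{j=j_0\}$ incoming arcs.

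Run the permuted stacks until the walk is at a cell with no unused outgoing arc. If that cell were $j\ne j_1$, it would have been occupied $m_j+1$ times, which its incoming arcs do not allow. So the walk stops at $j_1$, on its $m_{j_1}$th visit, having used every arc into $j_1$.

We now show that it has used every arc into each visited cell. The proof is by backward induction on the times of the last visits in the original run. For $j\ne j_1$, excursion number $m_j$ leads to a cell whose last visit is later. By induction, the permuted run uses this arc. Its position in the stack is unchanged, so that run occupies $j$ exactly $m_j$ times. It therefore uses every arc into $j$.

Hence all arcs are used. Their total duration is unchanged, so the final excursion starts at the same time as before and again lasts beyond $n$. The counts are therefore unchanged. Applying this argument to the inverse permutations proves the claim.

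The permutations preserve the law of the stacks, and the $V_t$ are almost surely distinct. All configurations of ranks thus have the same joint probability with $\{M=(m_j)\}$. ∎

Under (AR), define the *companion model* to be model (1) with the same law of $\{X_t\}$, but with fresh noise independent of the covariate. It satisfies (E).

**Lemma 3.** *Suppose that Assumption 3 and (AR) hold, and let $\mathcal D$ be a union of at most two cells. The laws of the record $\{(t,X_t,Y_t):t\le n,\ X_t\in\mathcal D\}$ in the two models are within $Cn/J^2$ in total variation.*

**Proof.** All transition densities are bounded by a constant. Choose $R$ with $R^{k_0}=4A/(1-a_0)$. From any point of $[-R,R]$, the transition density on $[0,1]$ is at least some $\eta\in(0,1)$. We can therefore generate transitions as $F_t(x,\omega_t)$, with iid $\omega_t$, so that $F_t(\cdot,\omega_t)$ is constant on $[-R,R]$ with probability at least $\eta$.

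Following the argument of Hairer and Mattingly (2011), put

$$w=|x|^{k_0}+|x'|^{k_0},\qquad\mathcal V(x,x')=(4A/\eta+w)\mathbb 1\{x\ne x'\}.$$

Move two distinct points with the same $\omega_t$. If both lie in $[-R,R]$, the next value of $\mathcal V$ has mean at most $(1-\eta/2)4A/\eta+a_0w$. Otherwise $w\ge R^{k_0}$, and the mean is at most $4A/\eta+(1+a_0)w/2$. In both cases it is at most $a_2\mathcal V(x,x')$ for a constant $a_2<1$.

Let $\{\omega_t'\}$ be an independent copy of $\{\omega_t\}$. Start $X$ and $X^\circ$ at the same point. Let $X^\circ$ always use $\omega_t$. Let $X$ use $\omega_t'$ when $X_t\in\mathcal D$, and $\omega_t$ otherwise. Then $X$ is the autoregression, while $(X_t^\circ,F_t(X_t^\circ,\omega_t'))$ is the companion model.

The records agree unless, at some time, the chains differ and one of them lies in $\mathcal D$. The first such time has the form $t+l$, where $t$ is the last preceding common visit to $\mathcal D$. From time $t+1$ until then, both chains use $\omega$.

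Given a common visit at $t$, consider the pair that uses only $\omega$ from time $t+1$ onward. At time $t+1$ it has $E\mathcal V\le C$. For $l\ge2$, its members differ at time $t+l-1$ with probability at most $Ca_2^{l-2}$. At every step, including the first, the conditional probability that either member enters $\mathcal D$ is at most $C/J$.

Summing over $l\ge1$ bounds the failure probability following this visit by $C/J$. The expected number of visits is at most $1+Cn/J$, and the result follows. ∎

Let $\kappa_{\beta,R}$ be defined like $\kappa_\beta$, with $[-R,R]$ in place of $\mathbb R$.

**Lemma 4.** *(i) On a compact interval, a subset of $\mathcal H(\beta,1)$ that is bounded in $L^2$ on some nondegenerate subinterval is relatively compact in the uniform norm. Its limit points lie in $\mathcal H(\beta,1)$.*

*(ii) We have $\kappa_{\beta,R}\uparrow\kappa_\beta\in(0,\infty)$ as $R\to\infty$.*

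*(iii) The infimum defining $\kappa_\beta$ may be restricted to compactly supported functions.*

**Proof.** Each function differs from its Taylor polynomial of degree $\underline\beta$ by a bounded amount. Equivalence of norms on polynomials then bounds all derivatives up to that order. The Arzelà–Ascoli theorem gives (i).

A smooth bump shows that $\kappa_\beta<\infty$. Apply (i) and a diagonal argument to near-minimizers on growing intervals. This gives $\psi\in\mathcal H(\beta,1)$ on $\mathbb R$ with $\psi(0)\ge1$ and $\int\psi^2\le\lim_R\kappa_{\beta,R}\le\kappa_\beta$, which proves (ii).

The derivatives of this $\psi$ up to order $\underline\beta$ are bounded on $\mathbb R$. Take a smooth compactly supported $w$ with $0\le w\le1$ and $w(0)=1$. By Leibniz's rule, $\psi(\cdot)w(\cdot/R)\in\mathcal H(\beta,1+o(1))$ as $R\to\infty$. A dilation by a factor $1+o(1)$ proves (iii). ∎

The last lemma describes the CUSUM statistics under the alternative.

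**Lemma 5.** *Let Assumptions 1, 3 and 4 hold, and compute the ranks from $\widetilde V_t$. Suppose that $\xi_n\to\xi$, $[\xi_n-h_n,\xi_n+h_n]\subset\mathcal X$, $Jh_n\to\infty$ and $h_n(\log n)^4\to0$. Put $u_j=(x_j-\xi_n)/h_n$, and let $j$ range over the indices with $|u_j|\le1$.*

*Let $0<\delta_n\to\delta\in[0,\infty)$ and $s_n\to p:=p(\xi)$. Suppose that, for continuous $\vartheta,\psi$ on $[-1,1]$ and nonrandom weights $a_j$,*

$$
\max_j\sup_{x\in\mathcal C_j}\|\theta_n(x)/\delta_n-\vartheta(u_j)\|\to0,\qquad\max_j|a_j-\psi(u_j)|\to0.
$$

*Define the distribution function $H_u=pG+(1-p)G_{\delta\vartheta(u)}$, and put*

$$
\nu_u=\begin{cases}(G_{\delta\vartheta(u)}-G)/\delta,&\delta>0,\\ \vartheta(u)^\top\dot\ell\,dG,&\delta=0,\end{cases}\qquad\Gamma_\phi(u)=\int\phi(H_u)\,d\nu_u.
$$

*For $\phi\in L^2(0,1)$, the function $\Gamma_\phi$ is continuous and $\sup|\Gamma_\phi|\le C\|\phi\|_2$. If $\phi$ is a polynomial, $\phi_\mu$ or $\phi_\sigma$, then*

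$$
\sum_ja_jS_j(s_n;\phi)=-nh_n\delta_n\Big\{e(\xi)\int_{-1}^1\psi\Gamma_\phi+o_P(1)\Big\}+O_P\big(\sqrt{nh_n\log\log n}\big).\tag{S1}
$$

**Proof.** Choose $\varepsilon_n\to0$ such that the maximum in (3) is at most $\varepsilon_n$ with probability tending to one. Call a cell *regular* if its own term in (3) is at most $\varepsilon_n$.

In Steps 1–3 we assume (E), condition on the covariates, and consider one regular cell. We suppress $j$ in $N_j$, $U_{j,i}$ and $c_{j,i}(s_n)$. The standardized responses $Z_1,\dots,Z_N$ of the cell are independent. Their laws $G^{(i)}$ equal $G$ before the break, and have the form $G_{\theta_n(x)}$, $x\in\mathcal C_j$, after it. The fraction before the break tends to $p$.

*Step 1: the mean for Lipschitz scores.* We claim that, uniformly over regular cells and their visit times and positions,

$$
\bar S_j:=E\{S_j(s_n;\phi)\mid X\}=-N\delta_n\{p(1-p)\Gamma_\phi(u_j)+o(1)\}.\tag{S2}
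$$

For Lipschitz $\phi$, continuity of $\Gamma_\phi$ is immediate. It is then enough to argue along arbitrary sequences of cells for which $u_j\to u$ and $\mu_1(x_j),\sigma_1(x_j)$ converge.

For a pre-break index $i$, symmetry gives $E\phi(U_i)=E\phi(U_1)$. For any sequence of post-break indices $i$, put

$$\Lambda(z,z')=E\{\phi(U_i)-\phi(U_1)\mid Z_i=z,\ Z_1=z'\}.$$

This function is bounded and antisymmetric, so its integral against $G\otimes G$ vanishes. Hence

$$
\frac{E\phi(U_i)-E\phi(U_1)}{\delta_n}=\iint\Lambda(z,z')\,\frac{(G^{(i)}-G)(dz)}{\delta_n}\,G(dz').\tag{S3}
$$

The empirical law of the other $N-2$ responses converges to the continuous law $H_u$. The added normal noise vanishes, and uniform order statistics approach their normalized ranks. Thus, under the conditioning, $U_i\to H_u(z)$ and $U_1\to H_u(z')$ in probability. It follows that $\Lambda(z,z')\to\phi(H_u(z))-\phi(H_u(z'))$.

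By (2) and continuity of $v\mapsto G_v$, we have $(G^{(i)}-G)/\delta_n\to\nu_u$ in total variation. Since $\nu_u$ has total mass zero, dominated convergence shows that (S3) tends to $\Gamma_\phi(u)$. Finally, the $c_i$ sum to zero, and their sum over post-break indices is $-N\{p(1-p)+o(1)\}$. This proves (S2).

*Step 2: square integrable scores.* Let $q_i$ be the density of $U_i$. The $U_i$ are a rearranged uniform sample, so $\sum_iq_i=N$. Exchanging $Z_i$ and $Z_l$ exchanges the laws of $U_i$ and $U_l$. Since Markov kernels contract Hellinger distance,

$$d_H^2(q_i,q_l)\le2d_H^2(G^{(i)},G^{(l)})\le C\delta_n^2.$$

By (4), $\sum_ic_iq_i=N^{-1}\sum_{i,l}c_i(q_i-q_l)$. Also, $\sum_{i,l}(\sqrt{q_i}+\sqrt{q_l})^2\le4N^2$. The Cauchy–Schwarz inequality gives

$$\int\Big(\sum_ic_iq_i\Big)^2\le4\sum_{i,l}d_H^2(q_i,q_l)\le CN^2\delta_n^2.$$

Thus $|\bar S_j|\le CN\delta_n\|\phi\|_2$. By Step 1, $|\Gamma_\phi(u)|\le C\|\phi\|_2$ for Lipschitz $\phi$. The image of $\nu_u$ under $H_u$ therefore has a density bounded in $L^2$, uniformly in $u$. Approximation by Lipschitz functions extends this bound, the continuity of $\Gamma_\phi$, and (S2) to all $\phi\in L^2$.

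*Step 3: the variance.* The statistic $S_j$ is a function of $2N$ independent variables, namely the $\widetilde V_t$ and the auxiliary uniforms. Resampling one of them changes one $U_i$ arbitrarily, or replaces one auxiliary value, and shifts the intermediate ones to neighboring order statistics. So $S_j$ changes by at most twice the variation of $\phi$ along the ordered set of old and new auxiliary uniforms.

Our scores have finitely many monotone pieces. This variation is therefore at most $C\max|\phi|$ over at most $N+1$ uniform points, and its second moment is $O(\log N)$. The Efron–Stein inequality bounds the variance by half the sum of these mean squared changes. Hence $\operatorname{Var}(S_j\mid X)\le CN\log N$.

Put $\Delta_j=(S_j-\bar S_j)\mathbb 1\{\mathcal C_j\text{ is regular}\}$. Under (E), the $\Delta_j$ are conditionally independent and centered. There are $O(Jh_n)$ of them, and $N_j\asymp n/J\sim\log^2n$ in regular cells. Therefore

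$$E\Big(\sum_ja_j\Delta_j\Big)^2\le Cnh_n\log\log n.\tag{S4}$$

*Step 4: autoregression.* Under (AR), define $\bar S_j$ by the same function of the visit times and positions as in the companion model. Then (S2) still holds for regular cells.

After averaging over the auxiliary variables, $\Delta_j\Delta_l$ is a function of the record of $\mathcal C_j\cup\mathcal C_l$. It is bounded by $C(n/J)^2$, because $|S_j|\le\sum_i|\phi(U_{j,i})|$. By Lemma 3, the left side of (S4) differs between the two models by at most

$$C(Jh_n)^2(n/J)^2\,n/J^2=O(nh_n^2\log^4n)=o(nh_n).$$

So (S4) holds under (AR) too.

In both cases, all cells are regular with probability tending to one. For regular cells, $p(1-p)N_j=(n/J)\{e(\xi)+o(1)\}$. Summing (S2) as a Riemann sum and using (S4) gives (S1). ∎

**Proof of Theorem 1.** Under (E) and $H_0$, we have $Z_t=\epsilon_t$. Given the covariates, the $\widetilde V_t$ are independent, with a common continuous law within each cell. Their ranks are independent uniform permutations. Uniform order statistics arranged by an independent uniform permutation form an iid uniform sample. Lemma 1 now gives the result.

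Under (M), replace $Q(x,\cdot)$ by $Q(x_j,\cdot)$ for $x\in\mathcal C_j$. At each step, the Hellinger affinity of the two kernels is at least $(1-A^2J^{-2\gamma}/2)_+$. Successive integration shows that the path laws satisfy $d_H^2\le nA^2J^{-2\gamma}$.

For the modified process, Lemma 2 gives $\mathcal L(N,U)=\mathcal L(N,U^*)$. Returning to the original process changes each of these laws by at most $A\sqrt nJ^{-\gamma}\le Ar_n$. ∎

**Proof of Theorem 2.** By Theorem 1, we may replace $U$ by $U^*$ at a cost of $Cr_n$. Condition on $N$. The variables $\phi(U^*_{j,i})$ are iid standard normal, so the processes

$$
w_j(y)=\sum_i\big\{[y-i+1]\,\phi(U^*_{j,i})+B_{j,i}([y-i+1])\big\},\qquad0\le y\le N_j,
$$

are independent Brownian motions. Moreover, $S_j^+(s;\phi)=w_j(sN_j)-sw_j(N_j)$.

Each normalized kernel sum in $T(\phi)$ is therefore a standard Brownian bridge in $s$. Different grid points use disjoint sets of cells. Thus $P\{T(\phi)\le u\mid N\}=\mathcal K(u)^m$ for $m\ge1$, and $\mathsf p$ is uniform.

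For the second assertion, let $m\ge1$ and put $y=e^{-z}/m$. If $y\le1/2$, define $u>0$ by $e^{-2u^2}=y$. The alternating series gives $y\le2y-2y^4\le1-\mathcal K(u)\le2y$. Hence $\mathcal K(u)\le e^{-y}$ and $|\mathcal K(u)-e^{-2y}|\le3y^2$. It follows that

$$|\mathcal K(u)^m-e^{-2my}|\le3my^2e^{-(m-1)y}\le C/m.$$

If $y>1/2$, both distribution functions are at most $e^{-m/2}$, by monotonicity. Average over $N$, bounding the difference by one when $m=0$. ∎

In the next two proofs we use the frozen values, as Lemma 1 permits. We also pass freely to subsequences, since it suffices to find a further subsequence of any given one along which the power tends to one.

**Proof of Theorem 3.** Let $\delta_n=\sup_{\mathcal X}\|\theta_n\|$, and assume $\delta_n\to\delta$. Choose $\xi_n\in\Pi_n$ within $3b$ of a maximizer, and assume $\xi_n\to\xi$.

Put $d_n=\min\{1,(\delta_n/L)^{1/\beta}\}$, so that $b/d_n\to0$. On any interval of length $d_n$, rescaled to unit length, $\theta_n/\delta_n$ lies in $\mathcal H(\beta,1)$ and is bounded by one. By Lemma 4(i), its oscillation over distances $O(b)$ tends to zero. So Lemma 5 applies with $h_n=b$, $\psi=K$, $s_n=p(\xi)$ and a constant unit vector $\vartheta$.

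We check that the constant $\Gamma_\phi$ is nonzero. Since $\nu$ has total mass zero, Fubini's theorem gives

$$\Gamma_\phi=\int_{\mathbb R}\nu\{z:\phi(H(z))>y\}\,dy.$$

For a location break and $\phi_\mu$, these sets are half-lines $(z,\infty)$. Their measure is $\{G(z)-G(z-\delta\vartheta_1)\}/\delta$, or $\vartheta_1g(z)$ if $\delta=0$. It has the strict sign of $\vartheta_1$.

For a scale break and $\phi_\sigma$, we have $H(0)=1/2$. The sets are complements of intervals $[z_-,z_+]$ with $z_-<0<z_+$. Their measure has the strict sign of $\vartheta_2$. This is clear for $\delta>0$, and for $\delta=0$ the measure is $\vartheta_2\{z_+g(z_+)-z_-g(z_-)\}$.

At $\xi_n$, the denominator of the statistic is $O_P(\sqrt{nb})$, and the auxiliary bridges contribute $O_P(\sqrt{Jb})$ to the numerator. By (S1), $T(\phi)/\sqrt{\log n}\to\infty$ in probability. Therefore $\mathsf p\le2Je^{-2T(\phi)^2}\to0$. ∎

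**Proof of Theorem 4.** The statement on the level follows from Theorem 1.

*Step 1: the critical value.* We show that $q_\alpha(N)\le o(\sqrt{\log n})$, uniformly in $N$. Under $U^*$, $W(I,s)$ is the squared Euclidean norm of a vector of dimension at most $D^2$. By (4), each unit projection of this vector is a sum of independent centered terms with total variance at most one. Since $|\varphi_k|\le\sqrt{2k+1}$ and $s(1-s)\ge1/(2D)$, each term is bounded by $3D^{3/2}/\log^2n$.

For large $n$, Bernstein's inequality bounds the upper tail of the projection by $2e^{-y^2/2}$ whenever $0\le y\le3\sqrt{\log n}$. Fix $\varepsilon\in(0,1/2)$ and take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^{D^2}$ points. Then

$$
P\Big\{(1-\varepsilon)\sqrt{W(I,s)}>\sqrt{2\log(1/|I|)}+\varepsilon\sqrt{\log n}\ \Big|\ N\Big\}\le2(3/\varepsilon)^{D^2}|I|\,n^{-\varepsilon^2/2}.
$$

Since $\sum_I|I|\le D\log_2(2J)$, these bounds sum to $o(1)$ over $I$ and $s$. Outside these events, $T_*\le5\varepsilon\sqrt{\log n}$. As $\varepsilon$ is arbitrary, the claim follows.

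*Step 2: rescaling the break.* There are $c>1$ and $\xi_n\in\mathcal X_0$ with $\|\theta_n(\xi_n)\|\ge c\rho_n(\xi_n)$ for large $n$. By Lemma 4(ii), choose $R$ such that

$$c^{2+1/\beta}\kappa_{\beta,R}>\kappa_\beta.\tag{S5}$$

Define $d_n$ by $Ld_n^\beta=c\rho_n(\xi_n)$, and put

$$
h_n=Rd_n,\qquad\chi_n(y)=\frac{\theta_n(\xi_n+d_ny)}{Ld_n^\beta},\qquad w_n=\sup_{|y|\le R}\|\chi_n(y)\|,\qquad\delta_n=Ld_n^\beta w_n.
$$

Then $\chi_n\in\mathcal H(\beta,1)$, $w_n\ge\|\chi_n(0)\|\ge1$ and $\delta_n\le A$. Along a subsequence, $\xi_n\to\xi$, $\delta_n\to\delta$ and $w_n\to w\in[1,\infty]$. By Lemma 4(i), we may also assume that $\chi_n(Ru)/w_n\to\vartheta(u)$ uniformly on $[-2,2]$. The limit satisfies $\sup_{[-1,1]}\|\vartheta\|=1$.

*Step 3: a lower bound for one window.* Choose the level whose windows have length in $[4h_n,8h_n)$. For large $n$, one such window $I$ contains $[\xi_n-h_n,\xi_n+h_n]$. With probability tending to one, all its blocks have counts of order $nh_n/D\gg\log^4n$. Choose grid values $s_n\to p(\xi)$.

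Fix a polynomial $\phi$ with $\int\phi=0$ and $\|\phi\|_2=1$. Fix a continuous $\psi$ with compact support in $(-1,1)$ and $\|\psi\|_2=1$. Let $a_j$ be the value of $\psi((\cdot-\xi_n)/h_n)$ at the right endpoint of the block containing $\mathcal C_j$. The blocks have length $o(h_n)$, so these weights satisfy the conditions of Lemma 5.

Once $D\ge\deg\phi$, the Cauchy–Schwarz inequality gives

$$\sqrt{W(I,s_n)}\ge\frac{|\sum_ja_jS_j(s_n;\phi)|}{\{s_n(1-s_n)\sum_ja_j^2N_j\}^{1/2}}.$$

The squared denominator is $nh_n\{e(\xi)+o_P(1)\}$. Write $t_n=\{2\log n/(2\beta+1)\}^{1/2}$. By (5),

$$nh_n\delta_n^2e(\xi_n)=t_n^2w_n^2Rc^{2+1/\beta}/\kappa_\beta.$$

Thus (S1) yields

$$
\frac{\sqrt{W(I,s_n)}}{t_n}\ge w_n\Big(\frac{Rc^{2+1/\beta}}{\kappa_\beta}\Big)^{1/2}\Big\{\Big|\int\psi\Gamma_\phi\Big|+o_P(1)\Big\}.\tag{S6}
$$

The penalty of $I$ is $t_n(1+o(1))$. By Step 1, it remains to choose $\phi$ and $\psi$ so that the limit of the right side of (S6) exceeds one.

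*Step 4: choice of $\phi$ and $\psi$.* Suppose first that $w=\infty$. Take $u$ with $\vartheta(u)\ne0$. Then $\nu_u\ne0$, and $H_u$ is a homeomorphism onto $(0,1)$. The image of $\nu_u$ under $H_u$ is a nonzero signed measure of mass zero. By the Weierstrass theorem, some centered polynomial has a nonzero integral against it. We can then choose $\psi$ with $\int\psi\Gamma_\phi\ne0$, and the limit is infinite.

Suppose now that $w<\infty$. Then $\delta=0$, and $\chi=w\vartheta(\cdot/R)$ lies in $\mathcal H(\beta,1)$ with $\|\chi(0)\|\ge1$. Put $v=\chi(0)/\|\chi(0)\|$ and $\phi_0=v^\top\dot\ell\circ G^{-1}$. This score is centered, has unit norm, and satisfies $\Gamma_{\phi_0}=v^\top\mathcal I\vartheta$.

The real function $v^\top\mathcal I\chi$ belongs to $\mathcal H(\beta,1)$ and is at least one at zero. Hence

$$w^2R\int_{-1}^1\Gamma_{\phi_0}^2=\int_{-R}^R(v^\top\mathcal I\chi)^2\ge\kappa_{\beta,R}.$$

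Choose $\phi$ close to $\phi_0$, and $\psi$ close to $\Gamma_{\phi_0}/\|\Gamma_{\phi_0}\|_2$, both in $L^2$. By (S5), the limit in (S6) exceeds one. ∎

**Proof of Theorem 5.** By Lemma 4(iii), there are $\varepsilon>0$ and a compactly supported $\psi\in\mathcal H(\beta,1)$ such that $\psi(0)\ge1$ and

$$c^{2+1/\beta}\|\psi\|_2^2/\kappa_\beta=1-2\varepsilon.$$

For points $y_l\in\mathcal X_0$, define $d_l$ by $Ld_l^\beta=c\rho_n(y_l)$, and put

$$\theta^l(x)=Ld_l^\beta\,\psi\{(x-y_l)/d_l\}\,v.$$

We can choose $m\asymp(n/\log n)^{1/(2\beta+1)}$ points so that these functions have disjoint supports in $\mathcal X_0$. Each lies in $\mathcal H(\beta,L)$, and $\|\theta^l(y_l)\|\ge c\rho_n(y_l)$.

With $p_l=p(y_l)$, let $P_l$ be the model given by

$$
\mu_1=\mu_0-(1-p_l)\sigma_0\theta^l_1,\qquad\sigma_1=\sigma_0e^{-(1-p_l)\theta_2^l},\qquad\mu_2=\mu_1+\sigma_1\theta_1^l,\qquad\sigma_2=\sigma_1e^{\theta_2^l}.
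$$

Its break function is $\theta^l$. The perturbations have $\gamma$-Hölder norm $O(d_l^{\beta-\gamma})\to0$ and vanish outside $\mathcal X$. Under (E), keep the covariate law unchanged. Under (AR), the bounds persist with a larger $A$, and Proposition 1(b) gives (3) with the same limits. Thus every sequence of indices $l=l_n$ gives an admissible sequence of models.

Let $P_0$ be the null model and $\Lambda_l=dP_l/dP_0$. Under $P_l$, the conditional law of $\{Y_t-\mu_0(X_t)\}/\sigma_0(X_t)$ is $G_{v_t}$, where

$$
v_t=\begin{cases}-(1-p_l)\theta^l(X_t),&t\le\tau,\\ p_l\theta^l(X_t)+O(\|\theta^l(X_t)\|^2),&t>\tau.\end{cases}
$$

Decompose $\log\Lambda_l$ into the sum of its conditional means and a martingale. By (3), (5) and (6), that sum is

$$
\tfrac12nL^2d_l^{2\beta+1}\|\psi\|_2^2\big\{(1-p_l)^2\lambda f_1(y_l)+p_l^2(1-\lambda)f_2(y_l)+o_P(1)\big\}=\{1-2\varepsilon+o_P(1)\}\log m,
$$

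because the expression in the first braces is $e(y_l)+o_P(1)$. By (6), the martingale has predictable variation $O_P(\log n)$, so it is $O_P(\sqrt{\log n})$. These statements hold along every sequence $l_n$. Therefore

$$\max_lP_l(\Lambda_l>m^{1-\varepsilon})\to0.$$

For $l\ne l'$, the supports are disjoint, so $\Lambda_l\Lambda_{l'}$ is the likelihood ratio of the model with both perturbations. Hence $E_0\Lambda_l\Lambda_{l'}=1$. Put

$$\bar\Lambda=\frac1m\sum_l\Lambda_l,\qquad\widetilde\Lambda=\frac1m\sum_l\Lambda_l\mathbb 1\{\Lambda_l\le m^{1-\varepsilon}\}.$$

Then $E_0\widetilde\Lambda\to1$ and $E_0\widetilde\Lambda^2\le1+m^{-\varepsilon}$, so $\widetilde\Lambda\to1$ in $L^2(P_0)$. Since $\bar\Lambda\ge\widetilde\Lambda$ and $E_0\bar\Lambda=1$, it follows that $E_0|\bar\Lambda-1|\to0$. For the given tests $\Psi_n$, we conclude that

$$\min_lE_l\Psi_n\le E_0(\Psi_n\bar\Lambda)\le E_0\Psi_n+E_0|\bar\Lambda-1|\le\alpha+o(1).\qquad∎$$
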